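# Expert advice problem with low rank loss and cancelling noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Jiang, Hatano and Takimoto bounded the regret for $N$ experts with noisy rank-$d$ loss by $O(d\sqrt T)$ plus noise terms, which charge the noise of every round separately. We determine how far such a bound can be improved when the noise cancels over time. Suppose that the noise has entries in $[-1,1]$ and that its running sums have entries in $[-B,B]$. For $4\le d\le\sqrt T$ and $1\le B\le\sqrt T/\ln T$, we prove that the minimax regret with a known kernel is

$$\Theta\left(\sqrt{T\min\left\{\ln N,\ d\ln(2B),\ \frac{d^2\ln T}{\ln(T/B^2)}\right\}}\right).$$

In particular, for a fixed $B\ge2^d$ and large $N$ and $T$, the regret is $\Theta(d\sqrt T)$, whereas it is $\Theta(\sqrt{dT})$ without noise. For $B=T^\beta$ with fixed $0<\beta<1/2$ and large $N$ and $T$, it is $\Theta(d\sqrt{T/(1-2\beta)})$. Both rates are also attained without knowing the kernel.

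**Keywords:** Online expert advice, Low rank loss, Cancelling noise, Minimax regret

## 1. Introduction

In the expert advice problem with noisy low rank loss, an algorithm chooses a distribution $w_t$ over $N$ experts in each round $t\in[T]$. It then receives a loss vector $\tilde l_t=Uv_t+\epsilon_t$, where the fixed $N\times d$ matrix $U$ is the *kernel* and $\epsilon_t$ is the noise. Its goal is to minimize

$$\mathrm{Regret}_T=\sum_{t=1}^Tw_t\cdot\tilde l_t-\min_{i\in[N]}\sum_{t=1}^T\tilde l_t(i).\tag{1}$$

The Hedge algorithm ignores the structure and has regret $O(\sqrt{T\ln N})$.

Without noise, Hazan et al. (2016) proved the rate $\Theta(\sqrt{dT})$ for a known kernel and the bound $O(d\sqrt T)$ for an unknown one. Koren and Livni (2017) obtained $O(\sqrt{dT\ln T})$ in the latter case. Barman et al. (2018) allowed noise with $\|\epsilon_t\|_2\le\epsilon$ when the kernel is known, and Cohen and Mannor (2017) treated entrywise small noise by covering arguments.

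Our starting point is the work of Liu et al. (2021). For an unknown kernel and $\|\epsilon_t\|_2\le\epsilon$, they gave the bound $O((1+\epsilon)\sqrt T(d+d^{4/3}(N\epsilon)^{1/3}))$ and suggested that it may not be optimal. Two improvements are natural to try. One is to replace $d$ by $\sqrt d$, as in the lower bounds of Hazan et al. and Barman et al. The other is to charge only the noise that accumulates. If the running sums of the noise stay below $B$, then no expert's total loss changes by more than $B$. This happens, for instance, when losses are booked slightly early or late. One would therefore hope for regret $O(\sqrt{dT}+B)$, at least with a known kernel.

In this paper, we show that this hope is false and find the correct rate. Let the noise have entries in $[-1,1]$, and put $\kappa=\ln T/\ln(T/B^2)$. For $4\le d\le\sqrt T$ and $1\le B\le\sqrt T/\ln T$, the minimax regret with a known kernel is, up to absolute constants,

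$$\sqrt{T\min\{\ln N,\ d\ln(2B),\ \kappa d^2\}}.\tag{2}$$

If moreover $T/B^2$ exceeds a fixed polynomial in $d$, then regret $O(d\sqrt{\kappa T})$ is achievable without the kernel.

This has two consequences. First, the leading term $d\sqrt T$ of Liu et al. is the optimal order for a fixed $B\ge2^d$ and large $N,T$. In that regime, knowing the kernel saves only a constant factor. Second, no bound of the form $f(d)\sqrt T+g(d,N)\,B\,(\ln T)^{O(1)}$ holds, whatever $f$ and $g$ are.

Our hard instances have noise entries of constant size in single rounds. They do not show that $d\sqrt T$ is necessary when each $\|\epsilon_t\|_2$ is small.

Table 1: Regret for low rank loss. In the last two rows, $d\ge4$ and $N,T$ are sufficiently large.

| Noise | Known kernel | Unknown kernel |
|---|---|---|
| None | $\Theta(\sqrt{dT})$ (Hazan et al.) | $O(d\sqrt T)$ (Hazan et al.), $O(\sqrt{dT\ln T})$ (Koren and Livni) |
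| Euclidean norm $\le\epsilon$ per round | $O(\sqrt{(d+\epsilon^2)T})$ (Barman et al.) | $O((1+\epsilon)\sqrt T(d+d^{4/3}(N\epsilon)^{1/3}))$ (Liu et al.) |
| Running sums $\le B$, fixed $B\ge2^d$ | $\Theta(d\sqrt T)$ (this work) | $\Theta(d\sqrt T)$ (this work) |
| Running sums $\le T^\beta$, $0<\beta<1/2$ | $\Theta(d\sqrt{T/(1-2\beta)})$ (this work) | $\Theta(d\sqrt{T/(1-2\beta)})$ (this work) |

Section 2 fixes the setting and the tools. Section 3 proves the lower bound, and Section 4 gives the algorithm for an unknown kernel. Section 5 completes the proof of (2).

## 2. Preliminaries

The letters $c,C$ denote positive absolute constants that may change from line to line. The constants in $O,\Omega,\Theta$ are also absolute. Distances between loss vectors are measured in $\|\cdot\|_\infty$. The *spread* of a vector is its largest entry minus its smallest entry. For a distribution $\pi$, we write $\|x\|_\pi^2=\sum_i\pi_ix(i)^2$.

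### 2.1. Problem Setting

Let $N\ge2$. A sequence $\tilde l_t=l_t+\epsilon_t$ is *admissible* for $U\in\mathbb R^{N\times d}$ if, for every $t\in[T]$,

$$l_t\in\mathrm{span}(U)\cap[-1,1]^N,\qquad\epsilon_t\in[-1,1]^N,\qquad\Big\|\sum_{s\le t}\epsilon_s\Big\|_\infty\le B.\tag{3}$$

The algorithm knows $N,T,d,B$ and observes only $\tilde l_t$. We write $L_t=\sum_{s\le t}l_s$ and $\tilde L_t=\sum_{s\le t}\tilde l_s$.

Let $R^{\rm kn}$ be the minimax value of (1) over all kernels and admissible sequences when the algorithm is given $U$. Let $R^{\rm un}$ be the value when it is not, so that $R^{\rm kn}\le R^{\rm un}$. We always assume $1\le B\le\sqrt T/\ln T$ and put

$$\Lambda=\ln\frac T{B^2}\ \ge\ 2\ln\ln T,\qquad\kappa=\frac{\ln T}{\Lambda}=1+\frac{2\ln B}{\Lambda}.\tag{4}$$

**Theorem 1 (Hazan et al., 2016)** For $r\le\min\{T,\log_2N\}$, there is a kernel of rank $r$ on which every algorithm has worst-case regret $\Omega(\sqrt{rT})$, even if the kernel is known and there is no noise.

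### 2.2. Hedge and gradient descent

Hedge with rate $\eta$ plays in proportion to its weights and multiplies each weight by $e^{-\eta\cdot\text{loss}}$. Suppose the losses of a round have spread at most $\delta$. By Hoeffding's lemma, the total weight $Z$ satisfies

$$\ln Z_{\rm new}-\ln Z_{\rm old}\le-\eta\cdot(\text{loss of Hedge})+\eta^2\delta^2/8.\tag{5}$$

Hence the regret over $n$ experts after $t$ rounds is at most $(\ln n)/\eta+\eta\delta^2t/8$ (Cesa-Bianchi and Lugosi, 2006). One update moves the distribution by at most $\eta\delta$ in $\ell_1$, because the derivative of the updated distribution in $\eta$ has $\ell_1$-norm at most $\delta$.

Online gradient descent with step $\eta$, on a convex set of Euclidean diameter $D$, has regret at most $D^2/(2\eta)+(\eta/2)\sum_j\|v_j\|_2^2$ for linear losses $v_j$ (Zinkevich, 2003).

### 2.3. Optimal design

The next statement is the dual form of the minimum volume enclosing ellipsoid used by Hazan et al. and Liu et al.

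**Theorem 2 (Kiefer and Wolfowitz, 1960)** Let $S$ be finite and let $V\subseteq\mathbb R^S$ be a subspace with $1\le\dim V\le d$. There are a distribution $\pi$ on $S$ and a matrix $\widehat U$, whose columns are a basis of $V$, such that every row satisfies $\|u_i\|_2\le\sqrt d$ and $\|\widehat Uv\|_\pi=\|v\|_2$ for all $v$.

## 3. Lower bound for known kernel

As in Ben-David et al. (2009), the environment decides the best expert one bit at a time, each by a random walk. Deciding $n$ bits forces regret of order $\sqrt{nT}$. Our task is to fit about $d^2$ bits into rank $d$. The idea is as follows.

1. An expert is an $h\times h$ sign matrix. Each of its columns is stored in the digits of one kernel coordinate.
2. To decide a low order digit, we magnify that coordinate. The noise delivers the magnified walk only to experts whose earlier rows are correct. The low rank loss then catches up slowly.
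3. Catching up is predictable, so the algorithm could profit from it on the other experts. A nonnegative penalty removes this profit, at a cost of two coordinates per row.

Thus $h^2$ bits need only rank $3h+1$. When $B$ is close to $\sqrt T$, each penalty coordinate can serve $k$ rows, which gives the factor $\kappa$.

Fix positive integers $h,k,M$ and put $A=2^{7h}M$. For $\sigma\in\{\pm1\}^{hk\times h}$, let $c_j(\sigma)\in\{0,\dots,2^h-1\}$ be row $j$ read as a binary number. For $a\in[h]$, define

$$x_a(\sigma)=\sum_{j=1}^{hk}4^{-j}\sigma_{ja},\qquad y_a(\sigma)=\sum_{s=0}^{k-1}A^{-s}c_{a+sh}(\sigma).$$

Let $\mathcal U$ be the span of the constant function and the $3h$ functions $x_a,y_a,y_a^2$.

**Lemma 3** Fix a position $(j,a)$ and rows $\sigma^*_1,\dots,\sigma^*_{j-1}$. Call $\sigma$ *alive* if these are its first $j-1$ rows. There are $z,p\in\mathcal U$, depending only on these data, such that:

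1. if $\sigma$ is alive, then $|z(\sigma)-\sigma_{ja}|\le1/3$ and $0\le p(\sigma)\le1/(16M)$;
2. otherwise, $|z(\sigma)|\le p(\sigma)\le2^{14hk}M^{2(k-1)}$.

**Proof** For each row index $i<j$, write $i=r+sh$ with $r\in[h]$, and put

$$q_i=A^s\Big(y_r-\sum_{s'=0}^sA^{-s'}c_{r+s'h}(\sigma^*)\Big).$$

Define the following members of $\mathcal U$:

$$z=4^j\Big(x_a-\sum_{i<j}4^{-i}\sigma^*_{ia}\Big),\qquad p=4^{h+2}\sum_{i=\max\{1,j-h\}}^{j-1}q_i^2.$$

We have $q_i(\sigma)=\sum_{s'=0}^{k-1}A^{s-s'}e_{s'}$ with integers $|e_{s'}|<2^h$. For $s'\le s$, the integer $e_{s'}$ is zero exactly when $\sigma$ and $\sigma^*$ agree in row $r+s'h$. Hence $|q_i|\le2^{h+1}A^{k-1}$ everywhere, and $|q_i|\le2^{h+1}/A$ on alive matrices. Since $h4^{2h+3}\le2^{10h}$, we get

$$p\le2^{10h}A^{2(k-1)}\le2^{14hk}M^{2(k-1)}$$

everywhere. On alive matrices, $p\le2^{10h}/A^2\le1/(16M)$ and $|z-\sigma_{ja}|\le\sum_{i\ge1}4^{-i}=1/3$.

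Now suppose that $\sigma$ first differs from $\sigma^*$ in row $i<j$. Then $|z(\sigma)|\le\frac83\,4^{j-i}\le4^{j-i+1}$. Choose $m\ge0$ such that $i'=i+mh$ lies in $[j-h,j-1]$. The first nonzero term of $q_{i'}(\sigma)$ is an integer multiple of $A^m$, so

$$|q_{i'}(\sigma)|\ge A^m(1-2^{h+1}/A)\ge A^m/2.$$

Therefore $p(\sigma)\ge4^{h+1}A^{2m}\ge4^{(m+1)h+1}\ge4^{j-i+1}$. ■

**Proposition 4** Let $g,h,k,M,b,n$ be positive integers such that

$$3gh+1\le d,\qquad n\le\min\{gh^2k,\log_2N\},\qquad2^{14hk}M^{2(k-1)}\le b\le B,\qquad2nMb^2\le T.$$

Then $R^{\rm kn}\ge nb\sqrt M/30$.

**Proof** *Experts and kernel.* Consider $g$-tuples of $hk\times h$ sign matrices. Order their entries matrix by matrix, and row by row within each matrix. Our experts are the $2^n$ tuples whose entries after the $n$-th are all $+1$. The kernel consists of the constant function and the functions $x_a,y_a,y_a^2$ of each matrix, so it has at most $d$ columns. The other $N-2^n$ experts have zero kernel rows and no noise.

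*Losses.* There are $n$ stages. Each decides the next entry of an expert $\sigma^*$, say entry $(j,a)$ of one of its matrices. Apply Lemma 3 to that matrix and its completed rows. This gives vectors $z,p$ in the span of the kernel. Let $z^\circ$ equal $z$ on alive experts and zero elsewhere.

A stage consists of $M$ independent blocks, each with two halves of $b^2$ rounds. In the first half, run a simple random walk from zero, frozen when it reaches $\pm b$. If $\xi_t\in\{0,\pm1\}$ is its increment, set

$$l_t=0,\qquad\epsilon_t=\xi_tz^\circ/2.$$

Let $b\zeta$ be the final position of the walk, so that $|\zeta|\le1$. In every round of the second half, set

$$l_t=\frac{\zeta z+p}{2b},\qquad\epsilon_t=-\frac{\zeta z^\circ}{2b}.$$

At the end of the stage, let $\Sigma$ be the sum of its $M$ values of $\zeta$. Set $\sigma^*_{ja}=-1$ if $\Sigma\ge0$, and $\sigma^*_{ja}=1$ otherwise. All losses after the last stage are zero.

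By Lemma 3, $l_t$ and $\epsilon_t$ lie in $[-1,1]^N$. The noise sums to zero over each block, and its running sums are at most $2b/3$ in absolute value. So the sequence is admissible.

*Loss of the algorithm.* In a first half, $\tilde l_t$ has conditional mean zero given the past. In a second half, an alive expert has loss $p/(2b)\ge0$, and any other expert has loss $(\zeta z+p)/(2b)\ge0$. Thus every algorithm has nonnegative expected total loss.

*Loss of $\sigma^*$.* This expert is alive in every stage. Its loss in one stage is therefore

$$\frac b2\big(z(\sigma^*)\Sigma+Mp(\sigma^*)\big)\le-\frac b3|\Sigma|+\frac b{32}.$$

Let $P$ be the probability that a walk reaches $\pm b$. Then $\mathbb E\zeta^2\ge P$. Also $b^2\mathbb E\zeta^2$ is the expected number of nonzero steps, so $\mathbb E\zeta^2\ge1-P$. Hence $\mathbb E\Sigma^2\ge M/2$. Independence and symmetry give $\mathbb E\Sigma^4\le3M^2$. By Hölder's inequality,

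$$\mathbb E|\Sigma|\ge\frac{(\mathbb E\Sigma^2)^{3/2}}{(\mathbb E\Sigma^4)^{1/2}}\ge\frac{\sqrt M}5.$$

The expected regret is thus at least $n(b\sqrt M/15-b/32)\ge nb\sqrt M/30$. ■

**Remark 5** The observed losses in this example lie in $[-1,1]^N$, and their block sums lie exactly in the span of the kernel. For $k=1$, the block length can be chosen independently of $T$.

### 3.1. Parameter optimization

**Theorem 6** If $4\le d\le\sqrt T$ and $1\le B\le\sqrt T/\ln T$, then

$$R^{\rm kn}\ge c\sqrt{T\min\{\ln N,\ d\ln(2B),\ \kappa d^2\}}.$$

**Proof** If $B$ is below any given absolute constant, apply Theorem 1 with $r=\min\{d,\lfloor\log_2N\rfloor\}$. We may therefore assume that $B$, and hence $T$, is large. Put

$$b=\Big\lfloor\min\Big\{B,\sqrt{T/(2d\log_2T)}\Big\}\Big\rfloor,\qquad\mu=\log_2b.$$

Since $d\le\sqrt T$, the square root is at least $T^{1/5}$. So $\mu\ge\frac13\log_2B\ge28$. Choose

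$$h=\min\Big\{\Big\lfloor\frac{d-1}3\Big\rfloor,\Big\lfloor\frac\mu{28}\Big\rfloor\Big\},\qquad g=\Big\lfloor\frac{d-1}{3h}\Big\rfloor,\qquad k=1+\Big\lfloor\frac\mu{18(d+\Lambda)}\Big\rfloor,$$

$$n=\min\{gh^2k,\lfloor\log_2N\rfloor\},\qquad M=\lfloor T/(2nb^2)\rfloor.$$

We have $hk\le\mu$, so $n\le d\log_2T$ and $M\ge1$. Also $M\le\max\{2T/B^2,4d\log_2T\}$, and (4) gives $\log_2M\le2(d+\Lambda)$. Consequently,

$$14hk+2(k-1)\log_2M\le14h+9(k-1)(d+\Lambda)\le\mu.$$

All conditions of Proposition 4 hold. Since $M\ge T/(4nb^2)$, it gives $R^{\rm kn}\ge\sqrt{nT}/60$.

As $gh\ge d/8$, it remains to show that $hk\ge c\min\{\mu,\kappa d\}$. This is clear if $h=\lfloor\mu/28\rfloor$. Otherwise $h\ge d/6$, and there are two cases.

- If $\Lambda\le d$, then $k\ge\mu/(36d)$, so $hk\ge c\mu$.
- If $\Lambda>d$, then $k\ge\max\{1,\mu/(36\Lambda)\}\ge c\kappa$ by (4), so $hk\ge c\kappa d$. ■

## 4. Algorithm for unknown kernel

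For long horizons, the penalty in Section 3 pushes the eliminated experts far behind. We now show that an environment cannot avoid this. While all experts stay close, the noiseless rate is achievable, because one of two cases occurs.

1. The sums of the losses over long windows fluctuate no more than those of a random walk. Then gradient descent can update once per window, and the noise cancels inside the windows.
2. They fluctuate more. Then following the trend inside each window beats every expert.

The second case uses a known identity: a trend follower earns the difference between long-term and short-term quadratic variation (see Dao et al., 2016).

**Proposition 7** There is an absolute constant $C_1$ with the following property. Given a set $S$ of experts, a subspace $V\subseteq\mathbb R^S$ of dimension at most $d$, an integer $\tau\ge1$ and $\lambda\ge16$, put

$$E=\frac{\sqrt\tau}{d^{3/2}\lambda^2},\qquad H=\lambda\sqrt{d\tau}.$$

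There is an algorithm with regret at most $C_1\sqrt{d\tau}$ on every sequence of at most $\tau$ vectors in $[-2,2]^S$ whose partial sums are within $E$ of $V$ and whose total has spread at most $H$.

**Proof** Fix $i_0\in S$ and subtract its loss from every expert's loss. This does not change the regret. Now $i_0$ has zero loss, all losses lie in $[-4,4]$, and all totals lie in $[-H,H]$. The partial sums are within $2E$ of the image of $V$ under this subtraction. Apply Theorem 2 to that image, or to any line if the image is zero, to obtain $\pi$ and $\widehat U$.

Put $b=\tau/H$, so that $b=d\lambda E$ and $b^2=E\sqrt{d\tau}$. Divide time into windows, closing a window as soon as the sum of its losses has $\|\cdot\|_\infty\ge b$. Let $Y_1,\dots,Y_W$ be the window sums, the last one possibly unfinished, and put $Q=\sum_j\|Y_j\|_\pi^2$. We run Hedge with rate $1/\sqrt\tau$ on two strategies, at a cost of $O(\sqrt\tau)$. It suffices to show that one of them has regret $O(\sqrt{d\tau})$.

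*Trend following.* Let $X_t$ be the sum of the losses in the current window before round $t$, so that $\|X_t\|_\infty<b$. Put mass $\pi_i(1-X_t(i)/b)/2$ on each expert $i$, and the remaining mass on $i_0$. Summing over window $j$,

$$2\sum_tX_t(i)\tilde l_t(i)=Y_j(i)^2-\sum_t\tilde l_t(i)^2.$$

The total loss of this strategy is therefore at most $H/2-(Q-16\tau)/(4b)$. Its regret is at most

$$\frac{3H}2-\frac{Q-16\tau}{4b}=\frac{22\tau-Q}{4b},$$

which is nonpositive if $Q\ge22\tau$.

*Gradient descent.* For each window, choose $v_j$ minimizing $\|Y_j-\widehat Uv_j\|_\infty$. The minimum is at most $4E$. Run gradient descent on the convex hull of the rows $u_i$, with step $\sqrt{d/\tau}$ and losses $v_j$. Throughout each window, play one distribution whose mean row is the current iterate. Since $\|v_j\|_2\le\|Y_j\|_\pi+4E$, the regret is at most

$$2\sqrt{d\tau}+\sqrt{d/\tau}\,(Q+16E^2W)+8EW.\tag{6}$$

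For a closed window,

$$b\le\|Y_j\|_\infty\le\sqrt d\,\|v_j\|_2+4E\le\sqrt d\,\|Y_j\|_\pi+8\sqrt d\,E\le\sqrt d\,\|Y_j\|_\pi+b/2.$$

Thus $W\le1+4dQ/b^2$. If $Q<22\tau$, then $EW\le89\sqrt{d\tau}$ and $E^2W\le89\tau$, so (6) is $O(\sqrt{d\tau})$. ■

The full algorithm runs Proposition 7 in epochs. Like Liu et al., it keeps a pseudo kernel and revises it when an observation lies far from it. It also splits sets of experts and lets the parts inherit weight, as for branching experts (Gofer et al., 2013).

**Algorithm 1**

Initialization: set $\lambda=(T/B^2)^{1/20}$, $\tau=\lceil T/(\kappa d)\rceil$, $H=\lambda\sqrt{d\tau}$, $\Gamma=(C_1+1)\sqrt{d\tau}$, $\eta=1/\sqrt{d\tau}$ and $V=\{0\}$. Start with one *cell* $[N]$ of weight 1. During each of its epochs, a cell $S$ runs a fresh copy of Proposition 7 with $V$ restricted to $S$.

For $t=1,\dots,T$:

1. Play the weighted average of the cells' predictions. Multiply each cell's weight by $e^{-\eta\cdot\text{loss}}$, using the loss of its prediction.
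2. If $\tilde L_t$ is farther than $\lambda B$ from $V$, replace $V$ by a subspace of dimension at most $d$ that is within $B$ of each of $\tilde L_1,\dots,\tilde L_t$.
3. Split every cell on which the total loss of its current epoch has spread at least $H/2$. The experts within $\Gamma$ of the cell's minimum are its *leaders*, and the others are its *laggards*. Each part becomes a cell with half the weight and starts a new epoch.
4. Start a new epoch in any other cell if $V$ was replaced or its epoch has lasted $\tau$ rounds.

Step 2 is always possible, since $\mathrm{span}(U)$ qualifies. For the analysis we assume

$$T/B^2\ge(C_0d)^{20},\tag{7}$$

that is, $\lambda\ge C_0d$, where $C_0$ is a sufficiently large absolute constant. Since $\kappa\le\ln T\le\lambda^{10}$,

$$\tau\ge T/(\kappa d)\ge B^2\lambda^{10}/d\ge9d^3\lambda^6B^2.\tag{8}$$

**Lemma 8** Under (7), $V$ is replaced at most $C\kappa d$ times, and each expert is a leader in at most $C\kappa d$ splits.

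**Proof** In both cases we build a square matrix of rank at most $d$, with one row per event. Its entries have absolute value at most $2T$, those below the diagonal have absolute value at most 1, and its diagonal entries are at least $c\lambda$. For large $C_0$ we have $(c\lambda)^2/(ed)\ge\lambda$. Lemma 13 in the appendix then bounds the number of events by $Cd\ln T/\ln\lambda=O(\kappa d)$.

Let $t_j$ be the time of the $j$-th replacement. By duality, there is $f_j$ with $\|f_j\|_1=1$ that vanishes on the discarded subspace and has $f_j\cdot\tilde L_{t_j}>\lambda B$. For $m<j$, that subspace is within $B$ of $\tilde L_{t_m}$. Hence $|f_j\cdot L_{t_m}|\le2B$, while $f_j\cdot L_{t_j}\ge(\lambda-1)B$. The matrix with entries $f_j\cdot L_{t_m}/(2B)$ is as required.

Next fix an expert $i$. Let $I_1,I_2,\dots$ be the epochs that end in a split with $i$ as a leader. Let $r_j$ be the worst expert of its cell during $I_j$, and put

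$$G_{jm}=\sum_{t\in I_m}\big(l_t(r_j)-l_t(i)\big).$$

Using $\tilde l_t$ in place of $l_t$ changes an entry by at most $4B$. Cells only shrink, so for $m<j$ both $r_j$ and $i$ were leaders at the end of $I_m$. Hence $|G_{jm}|\le\Gamma+4B$ for $m<j$, while $G_{jj}\ge H/2-\Gamma-4B$. By (8), $\Gamma+4B\le(C_1+5)\sqrt{d\tau}$. So $G/(\Gamma+4B)$ is as required. ■

**Theorem 9** If $1\le B\le\sqrt T/\ln T$ and (7) holds, then Algorithm 1 has regret $O(d\sqrt{\kappa T})$ on every admissible sequence.

**Proof** Inside an epoch, the partial sums of the losses are within $2\lambda B+2\le3\lambda B$ of the subspace in use. By (8), this is at most $E$. Their spread on the cell is at most $H/2+4\le H$. Thus Proposition 7 applies to every epoch.

Fix an expert $i$ and consider the successive epochs of the cells containing it. For such an epoch $I$, let $D_I\ge0$ be the loss of $i$ during $I$ minus the smallest such loss in the cell. The cell's predictions exceed the loss of $i$ during $I$ by at most $C_1\sqrt{d\tau}-D_I$.

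Splitting preserves the total weight, and it halves the weight of the cell of $i$ at most once per epoch. Summing (5) with $\delta=4$, and comparing with the final weight of that cell, bounds the regret against $i$ by

$$2\eta T+\sum_I\Big(C_1\sqrt{d\tau}-D_I+\frac{\ln2}\eta\Big)\le2\eta T+\sum_I(\Gamma-D_I).$$

An epoch that ends with $i$ as a laggard has $D_I>\Gamma$, so its term is negative. Every other epoch ends with $i$ as a leader, ends with a replacement of $V$, has length $\tau$, or is the last one. By Lemma 8, there are $O(\kappa d)$ such epochs. Finally, $\Gamma=O(\sqrt{T/\kappa})$ and $\eta T\le\sqrt{\kappa T}$. ■

## 5. Minimax regret

It remains to match the term $d\ln(2B)$. We use Hedge along a hierarchy of covers, as in the chaining method of Cesa-Bianchi and Lugosi (1999). At fine scales, the weights move slowly enough for the noise to cancel.

**Proposition 10** If $1\le B\le\sqrt T/\ln T$, then $R^{\rm kn}\le C\sqrt{dT\ln(2B)}$.

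**Proof** *Surrogate losses.* Let $m=\lceil B\rceil$ and $Z_{-1}=Z_0=0$. After round $jm$, choose $Z_j\in\mathrm{span}(U)$ within $B$ of $\tilde L_{jm}$. For $jm<t\le(j+1)m$, put $\hat l_t=(Z_j-Z_{j-1})/m$. Then $\hat l_t\in\mathrm{span}(U)$ and $\|\hat l_t\|_\infty\le4$. The sum $\sum_{s\le t}\hat l_s$ is a convex combination of $Z_{j-1}$ and $Z_j$, so it is within $B+4m\le9B$ of $\tilde L_t$. For any distributions $w_t$, summation by parts gives

$$\Big|\sum_tw_t\cdot(\tilde l_t-\hat l_t)\Big|\le9B\Big(1+\sum_{t<T}\|w_{t+1}-w_t\|_1\Big).\tag{9}$$

*Partitions.* Give the row space of $U$ the norm $\|u\|=\max\{u\cdot v:\|Uv\|_\infty\le1\}$. Every row has norm at most 1. By the usual volume bound, a set of diameter at most $\rho$ can be partitioned into at most $9^d$ sets of diameter at most $\rho/2$. We obtain nested partitions of the experts, with one cell at level 0 and at most $9^d$ children per cell. On a cell of level $s$, every $\hat l_t$ has spread at most $\delta_s=2^{3-s}$.

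*Algorithm.* Let $s_0=\lceil\log_2(2B)\rceil$ and $s_1=s_0+\lceil\log_2T\rceil$. A cell of level $s_1$ plays one fixed member. A cell of level $s\in[s_0,s_1)$ combines its children by Hedge, with the losses $\hat l_t$ and rate $\eta_s=\sqrt{d/(B\delta_sT)}$.

By induction over the levels, the prediction of a level-$s_0$ cell moves by at most $\sum_s\eta_s\delta_s$ per round in $\ell_1$. By (9), its regret on the observed losses against any of its members is at most

$$\delta_{s_1}T+18B+\sum_{s=s_0}^{s_1-1}\Big(\frac{d\ln9}{\eta_s}+\frac{\eta_s\delta_s^2T}8+9B\eta_s\delta_sT\Big).$$

Since $B\delta_s\le4\cdot2^{s_0-s}$, this is at most $CB+C\sum_s\sqrt{dTB\delta_s}=O(\sqrt{dT})$. Finally, combine the at most $9^{ds_0}$ cells of level $s_0$ by Hedge on the observed losses. This adds $O(\sqrt{ds_0T})$. ■

**Theorem 11** Let $N\ge2$, $4\le d\le\sqrt T$ and $1\le B\le\sqrt T/\ln T$. Then

$$R^{\rm kn}=\Theta\Big(\sqrt{T\min\{\ln N,\ d\ln(2B),\ \kappa d^2\}}\Big).$$

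If (7) also holds, then $R^{\rm un}=O\big(\sqrt{T\min\{\ln N,\kappa d^2\}}\big)$.

**Proof** Theorem 6 gives the lower bound. Hedge and Proposition 10 give the first two terms of the upper bound. If (7) holds, Theorem 9 gives the third term, and together with Hedge it gives the claim about $R^{\rm un}$. If (7) fails, then $\Lambda\le Cd$. Hence $\kappa d^2\ge cd\ln(2B)$, and the third term follows from the second. ■

**Corollary 12** Fix $d\ge4$ and $N\ge2$. The following hold for all sufficiently large $T$, whether or not the kernel is known.

1. For a fixed $B\ge2^d$, the minimax regret is $\Theta\big(\sqrt{T\min\{\ln N,d^2\}}\big)$.
2. For $B=T^\beta$ with fixed $0<\beta<1/2$, it is $\Theta\big(\sqrt{T\min\{\ln N,d^2/(1-2\beta)\}}\big)$.

Both statements remain true if the running sums in (3) are measured in the Euclidean norm, provided that $B\ge2^d\sqrt N$ in the first.

**Proof** For large $T$, all conditions of Theorem 11 hold, including (7). The value $\kappa$ tends to 1 in the first case and equals $1/(1-2\beta)$ in the second. In both cases $d\ln(2B)\ge c\kappa d^2$ eventually, so the bounds on $R^{\rm kn}$ and $R^{\rm un}$ match. The Euclidean class with bound $B$ lies between the classes (3) with bounds $B/\sqrt N$ and $B$, and these have the same limit of $\kappa$. ■

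Now take $d=4$, a large $N$, and $1-2\beta=1/\ln N$. For large $T$, the minimax regret is $\Theta(\sqrt{T\ln N})$, although $B$ is polynomially smaller than $\sqrt T$. Since $N$ is arbitrary, no bound $f(d)\sqrt T+g(d,N)\,B\,(\ln T)^{O(1)}$ can hold.

## 6. Concluding remarks

Noise whose running sums stay bounded can raise the regret of rank-$d$ experts from $\sqrt{dT}$ to $d\sqrt T$, and for long horizons it cannot raise it further. Three questions remain open here. We have not determined $R^{\rm un}$ when $\ln(2B)$ is much smaller than $\kappa d$. Our lower bound does not cover $d\le3$. Finally, we do not claim that step 2 of Algorithm 1 can be carried out in polynomial time. That step is unnecessary when the kernel is known.

## Appendix A. Necessary Lemma

The following is a variant of the determinant argument that bounds the eluder dimension of linear classes (Russo and Van Roy, 2013).

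**Lemma 13** Let $G$ be an $n\times n$ matrix of rank at most $d$ with entries in $[-K,K]$, where $K\ge1$. Suppose that $|G_{jm}|\le1$ for $m<j$ and $G_{jj}\ge\theta>0$ for all $j$. Then

$$n\ln\frac{\theta^2}{ed}\le d\ln(dK^2).$$

**Proof** Among the columns of $G$, choose a basis of the column space with maximum volume. By Cramer's rule, every column has coefficients in $[-1,1]$ in this basis. After padding with zeros, $G_{jm}=u_j\cdot v_m$ with $u_j\in[-K,K]^d$ and $v_m\in[-1,1]^d$. Define

$$P_0=\frac{I_d}{dK^2},\qquad P_j=\frac{dP_{j-1}+v_jv_j^\top}{d+1}.$$

The matrix $P_{j-1}$ is a convex combination of $P_0$ and the matrices $v_mv_m^\top$ with $m<j$. Hence $u_j^\top P_{j-1}u_j\le1$, and the Cauchy–Schwarz inequality gives $v_j^\top P_{j-1}^{-1}v_j\ge\theta^2$. Therefore

$$\frac{\det P_j}{\det P_{j-1}}=\Big(\frac d{d+1}\Big)^d\Big(1+\frac{v_j^\top P_{j-1}^{-1}v_j}d\Big)\ge\frac{\theta^2}{ed}.$$

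We have $\det P_0=(dK^2)^{-d}$. Also $\det P_n\le1$, because $P_n$ is positive definite with trace at most $d$. Multiplying the $n$ inequalities proves the lemma. ■
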